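# The Price of Freezing the Majorizer in Nonnegative CP and Tucker Decompositions under β-Divergences: Sharp Constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint majorization-minimization (J-CoMM) updates all $B$ blocks of a nonnegative CP or Tucker model on one frozen surrogate, whereas block MM (B-CoMM) rebuilds the surrogate $B$ times per sweep. We determine how much progress freezing can lose near a local minimizer. From a common point, a B-CoMM sweep decreases the loss by at most $1/(1-\cos\frac{\pi}{B+1})+o(1)$ times as much as a J-CoMM sweep. This constant grows like $2B^2/\pi^2$. It is optimal for both models, every tensor order, and every $\beta\in[0,2)$ except $\beta=1$. For $\beta=1$, at interior minimizers, the optimal constant is $B$. On suitable instances, the ratio of asymptotic iteration counts approaches the same constants. A slowdown already occurs at rank two: for a CP tensor of order $N\ge3$ with two nearly collinear components, J-CoMM needs asymptotically $N$ times as many iterations, whatever the number of inner sweeps.

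## 1. Introduction

Multiplicative updates for nonnegative CP and Tucker decompositions usually treat one block at a time. Each update starts by reconstructing the tensor, so a sweep over $B$ blocks requires $B$ reconstructions. For a tensor of order $N$, we have $B=N$ for CP and $B=N+1$ for Tucker.

Leplat [7] calls this scheme B-CoMM and proposes an alternative, J-CoMM, which reconstructs once and then performs $L$ inner sweeps on a frozen joint majorizer. In the experiments of [7], which use $L=1$, the two methods make similar progress per iteration, and J-CoMM wins because its iterations are cheaper.

We ask whether similar progress is guaranteed: how much of the decrease of a sweep can be lost by freezing the majorizer? Near a minimizer, the answer is governed by

$$
C_B:=\frac1{1-\cos\frac{\pi}{B+1}} .
$$

For $B=2,3,4,5,6$, its values are approximately $2,\ 3.41,\ 5.24,\ 7.46,\ 10.10$. We have $C_2=2$, while $C_B>2(B+1)^2/\pi^2>B$ for $B\ge3$. For matrices, the factor lost in a sweep therefore never exceeds the factor saved in reconstructions. For tensors it can.

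**Contributions.**

- **A two-sided comparison.** For $L=1$, the ratio of the B-CoMM decrease to the J-CoMM decrease lies asymptotically in $[1/(B+1),\,C_B]$. Neither an exact fit nor a nonsingular Hessian is required. For $\beta=1$, the upper bound improves to $B$ at interior minimizers.
- **Optimality of the upper bounds.** We construct CP and Tucker instances on which both the one-sweep ratio and the ratio of asymptotic iteration counts approach these constants.
- **A slowdown at rank two.** Two nearly collinear components cost J-CoMM a factor $N$, for every $\beta$ and $L$.
- **Inner sweeps and update order.** For $\beta\ne1$ and any fixed $L$, the worst case remains quadratic in $B$. Starting from a random block reduces the bound to $4B$ in expectation.

**Paper organization.** Section 2 discusses earlier work, and Section 3 sets up a quadratic model of both methods. Section 4 proves the comparison bounds, Section 5 gives the slow instances, and Section 6 concludes. The longer proofs are in Appendices A–C.

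## 2. Background and Related Work

**Block and joint MM.** Févotte and Idier [3] derive the block majorizers for $\beta$-divergences, and Hood and Schein [4] treat general einsum models. The joint majorizer appears as an analytical device in [12]. Marmin, Goulart, and Févotte [8] turn it into a matrix algorithm and count the operations saved. Leplat [7] extends it to tensors and proves descent and, under regularity assumptions, convergence. Both papers compare iteration counts experimentally. Local stability of the block updates is studied in [1].

**EM and ECM.** For $\beta=1$, the joint CP surrogate is the EM surrogate, whose minimizer has a closed form; see Huang and Sidiropoulos [5]. More generally, J-CoMM with $L=1$ and B-CoMM are analogues of the ECM and multicycle ECM algorithms of Meng and Rubin [10]. Meng [9] computes the rate matrices of those algorithms and shows that extra E-steps can slow convergence. The order of the steps is studied in [13]. Our linearization is of the same kind as Meng's. We know of no earlier sharp bound on the ratio of the two decreases.

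**Cyclic coordinate methods.** Sun and Ye [11] use a matrix close to the all-ones matrix to prove a quadratic gap between cyclic and randomized coordinate descent. Our extremal instances borrow that geometry, but place it in the Hessian of the surrogate. Recent work also gives computer-assisted worst-case bounds for cyclic block descent [6] and compares block update schemes through cross-curvature [14]. The number $\cos\frac{\pi}{B+1}$ comes from the discrete Wirtinger inequality of Fan, Taussky, and Todd [2], which yields the case $H=0$ of our upper bound in Lemma 4.2.

## 3. Preliminaries

### 3.1 Models and algorithms

Let $N\ge2$ and $\beta\in[0,2)$. The objective $F(\Theta)=D_\beta(\mathcal X,\widehat{\mathcal X}(\Theta))$ is assumed finite and is minimized over $\Theta\ge\varepsilon>0$. In both models, $\widehat{\mathcal X}_i=\sum_\rho z_{i\rho}$, where each contribution $z_{i\rho}$ is a product of one entry from each block. Blocks are numbered in update order. The Tucker core may occupy any position.

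A tilde denotes a value at the reference point $\widetilde\Theta$. With $\mathcal P=\mathcal X\odot\widehat{\mathcal X}^{\beta-2}$ and $\mathcal Q=\widehat{\mathcal X}^{\beta-1}$, the joint majorizer of [7] is

$$
G(\Theta\mid\widetilde\Theta)=\text{const}+\sum_{i,\rho}\tilde z_{i\rho}\Big[\widetilde{\mathcal Q}_i\,\psi_1\Big(\frac{z_{i\rho}}{\tilde z_{i\rho}}\Big)-\widetilde{\mathcal P}_i\,\psi_2\Big(\frac{z_{i\rho}}{\tilde z_{i\rho}}\Big)\Big].
\tag{1}
$$

Here $\psi_1(v)=v$ for $\beta<1$ and $\psi_1(v)=v^\beta/\beta$ otherwise. Also, $\psi_2(v)=v^{\beta-1}/(\beta-1)$, replaced by $\log v$ at $\beta=1$.

We use two facts from [7]. First, $G(\cdot\mid\widetilde\Theta)\ge F$ on the positive orthant, with equality at $\widetilde\Theta$. Second, $G$ is convex and entrywise separable in each block, with unique block minimizer

$$
\Theta_b=\max\big(\widetilde\Theta_b\odot(\mathrm{Num}/\mathrm{Den})^{\gamma},\ \varepsilon\big),
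\qquad \gamma=\min\{1,\ 1/(2-\beta)\}.
\tag{2}
$$

The contractions $\mathrm{Num}\ge0$ and $\mathrm{Den}>0$ are continuous in $(\Theta,\widetilde\Theta)$. When $\Theta=\widetilde\Theta$, they satisfy $\mathrm{Den}_\alpha=\sum_i\mathcal Q_i\,\partial_\alpha\widehat{\mathcal X}_i$ and $\mathrm{Den}_\alpha-\mathrm{Num}_\alpha=\partial_\alpha F$ for each entry $\alpha$.

A **B-CoMM** iteration applies (2) for $b=1,\dots,B$, resetting $\widetilde\Theta$ to the current point before each update. A **J-CoMM** iteration resets it once and performs $L$ sweeps. We label these methods $m=\mathrm{blk}$ and $m=L$. The decrease of $F$ in one iteration from $\Theta$ is denoted by $\Delta_m(\Theta)$.

### 3.2 The quadratic model

**Assumption 3.1.** The point $\Theta^\star$ is a local minimizer of $F$ on $\{\Theta\ge\varepsilon\}$, and $\partial_\alpha F(\Theta^\star)>0$ whenever $\Theta^\star_\alpha=\varepsilon$.

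Call the other entries free. Near $\Theta^\star$, both methods set the nonfree entries to $\varepsilon$ in one sweep and keep them there. We fix those entries, and take all vectors, derivatives, and limits in the free entries.

Define

$$
H=\nabla^2F(\Theta^\star),\qquad M=\nabla_1^2G(\Theta^\star\mid\Theta^\star),\qquad E=M-H.
$$

Minimality gives $H\succeq0$, and majorization gives $E\succeq0$. By (1), the block diagonal part of $M$ is

$$
D=\operatorname{diag}\big(\mathrm{Den}_\alpha/(\gamma\Theta^\star_\alpha)\big)\succ0 .
$$

For a symmetric matrix $S$, let $S_<$ be its strictly lower block triangular part. We write $\langle x,x'\rangle_S=x^\top Sx'$ and $|x|_S^2=\langle x,x\rangle_S$. The vector $x_b$ is $x$ with all blocks other than $b$ set to zero.

Given $g$, define the linearized steps $R_{\rm blk}g=\delta$ and $R_Lg=\eta^{(L)}$ by

$$
(D+H_<)\delta=g,\qquad
(D+M_<)\eta^{(\ell)}=g-M_<^\top\eta^{(\ell-1)},\quad \eta^{(0)}=0.
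\tag{3}
$$

Put $\eta=\eta^{(1)}$ and $p_m(g)=2g^\top R_mg-|R_mg|_H^2$.

**Lemma 3.2 (Decrease in one iteration).** The quadratic forms $p_m$ are positive definite, and

$$
p_{\rm blk}=\sum_b\big(|\delta_b|_H^2+2|\delta_b|_E^2\big),\qquad
p_1=\sum_b|\eta_b|_M^2+|\eta|_E^2,\qquad
p_L\ge\sum_b|\eta_b|_M^2.
\tag{4}
$$

As $\Theta\to\Theta^\star$, with $g=-\nabla F(\Theta)$, method $m$ takes the step $R_mg+o(\|g\|)$, and $2\Delta_m(\Theta)=p_m(g)+o(\|g\|^2)$.

*Proof.* One expands the optimality condition of each block update. See Appendix A.1. ∎

## 4. Comparison of Block and Joint Majorization

### 4.1 Main bounds

**Theorem 4.1 (The price of freezing).** Under Assumption 3.1, the following hold as $\Theta\to\Theta^\star$.

- **(a)** $\Delta_{\rm blk}\le(C_B+o(1))\,\Delta_1$ and $\Delta_1\le(B+1+o(1))\,\Delta_{\rm blk}$.
- **(b)** If $\beta=1$ and $\Theta^\star>\varepsilon$, then $\Delta_{\rm blk}\le(B+o(1))\,\Delta_L$ for every $L$.
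- **(c)** For every $L$, $\Delta_{\rm blk}\le(2B(B+1)+o(1))\,\Delta_L$.
- **(d)** If J-CoMM starts its cycle at a uniformly random block, then $\Delta_{\rm blk}\le(4B+o(1))\,\mathbb E\Delta_L$ for every $L$.

Part (a) transfers rate guarantees. Suppose B-CoMM removes at least a fraction $a$ of the excess loss $F-F(\Theta^\star)$ from every point near $\Theta^\star$. Then, for any $C>C_B$, J-CoMM with $L=1$ removes at least the fraction $a/C$ on a smaller neighborhood.

### 4.2 A Wirtinger inequality for two quadratic forms

The next lemma uses only $H\succeq0$, $E\succeq0$, and $D\succ0$. It therefore also covers the quadratic models of ECM and multicycle ECM over a partition of the parameters.

**Lemma 4.2.** For every $g$, we have $p_1(g)/(B+1)\le p_{\rm blk}(g)\le C_B\,p_1(g)$.

*Proof.* Set

$$
y_b=\sum_{k\le b}\eta_k,\qquad e_b=\delta_b-\eta_b,\qquad w_b=\sum_{k\le b}e_k,\qquad f_b=\delta_b-y_b=e_b-y_{b-1}.
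$$

We have $e_1=w_1=f_1=0$. Pairing the identity $(D+H_<)\delta=(D+M_<)\eta$ with $e_b$ gives

$$
\langle e_b,w_b\rangle_H+\langle e_b,f_b\rangle_E=0.
\tag{5}
$$

Let $\theta=\pi/(B+1)$, $c=\cos\theta$, and $\sigma_b=\sin b\theta$. Then $\sigma_0=\sigma_{B+1}=0$ and $\sigma_{b-1}+\sigma_{b+1}=2c\sigma_b$. We combine the relations (5) with the weights

$$
t_b=\frac{\sigma_b}{\sigma_{b-1}}=c+\sin\theta\,\cot\big((b-1)\theta\big),\qquad 2\le b\le B.
$$

These weights decrease with $b$, and $t_B=1/(2c)$.

*Step 1: the $H$ terms.* We have $2\langle e_b,w_b\rangle_H=|e_b|_H^2+|w_b|_H^2-|w_{b-1}|_H^2$. Since the weights decrease and $w_1=0$, summation by parts gives

$$
4\sum_{b\ge2}t_b\langle e_b,w_b\rangle_H\ge2\sum_{b\ge2}t_b|e_b|_H^2\ge\frac1c\sum_b|e_b|_H^2 .
$$

By convexity, $|\eta_b+e_b|_H^2\le|\eta_b|_H^2/(1-c)+|e_b|_H^2/c$. Hence

$$
C_B\sum_b|\eta_b|_H^2-\sum_b|\delta_b|_H^2+4\sum_{b\ge2}t_b\langle e_b,w_b\rangle_H\ge0.
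\tag{6}
$$

*Step 2: the $E$ terms.* Put $v_b=y_b-t_by_{b-1}$. The recurrence for $\sigma_b$ gives

$$
\sum_b|\eta_b|_E^2+|y_B|_E^2-2(1-c)\sum_b|y_b|_E^2=\sum_{b\ge2}\frac{|v_b|_E^2}{t_b},
$$

because both sides equal $2c\sum_b|y_b|_E^2-2\sum_{b\ge2}\langle y_b,y_{b-1}\rangle_E$. Substituting $\delta_b=y_b+f_b$ and $e_b=y_{b-1}+f_b$, we obtain

$$
\begin{aligned}
&C_B\Big(\sum_b|\eta_b|_E^2+|y_B|_E^2\Big)-2\sum_b|\delta_b|_E^2+4\sum_{b\ge2}t_b\langle e_b,f_b\rangle_E\\
&\qquad=\sum_{b\ge2}\Big(\frac{C_B}{t_b}|v_b|_E^2-4\langle v_b,f_b\rangle_E+(4t_b-2)|f_b|_E^2\Big).
\end{aligned}
\tag{7}
$$

Each summand on the right is nonnegative, since

$$
\frac{C_B}{t_b}(4t_b-2)=4C_B\Big(1-\frac1{2t_b}\Big)\ge4C_B(1-c)=4 .
$$

Add (6) and (7). The weighted inner products cancel by (5), and (4) leaves $C_Bp_1-p_{\rm blk}\ge0$.

*Step 3: the reverse bound.* Give pairs the seminorm $|(x,x')|^2=|x|_H^2+|x'|_E^2$, and let $u_b=(w_b,-y_b)$, with $u_0=0$. The pair $(w_b,f_b)=u_{b-1}+(e_b,e_b)$ is orthogonal to $(e_b,e_b)$ by (5). Thus

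$$
|u_{b-1}|^2=|(w_b,f_b)|^2+|e_b|_M^2,\qquad u_b=(w_b,f_b)-(0,\delta_b).
$$

It follows that $Z_b=\big(|u_b|^2+\sum_{k\le b}|e_k|_M^2\big)^{1/2}$ satisfies $Z_b\le Z_{b-1}+|\delta_b|_E$. The triangle and Cauchy–Schwarz inequalities now give

$$
\sqrt{p_1}\le\Big(\sum_b|\delta_b|_M^2\Big)^{1/2}+Z_B
\le\Big(\sum_b|\delta_b|_M^2\Big)^{1/2}+\Big(B\sum_b|\delta_b|_E^2\Big)^{1/2}
\le\sqrt{(B+1)\,p_{\rm blk}}.\qquad∎
$$

### 4.3 Proof of Theorem 4.1

Part (a) follows from Lemmas 3.2 and 4.2.

For (b), one sweep reaches a stationary point of the frozen surrogate, and further sweeps change nothing (Appendix A.2). The J-CoMM step $d$ therefore satisfies $g=Md+o(\|g\|)$, and

$$
2\Delta_L=|d|_H^2+2|d|_E^2+o(\|g\|^2).
$$

Let $\delta=R_{\rm blk}Md$. By definition, $p_{\rm blk}(Md)=2\langle d,\delta\rangle_M-|\delta|_H^2$. By (4), it is at least $\frac2B|\delta|_E^2$. Subtracting the second relation from twice the first gives

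$$
p_{\rm blk}(Md)\le4\langle d,\delta\rangle_H-2|\delta|_H^2+4\langle d,\delta\rangle_E-\tfrac2B|\delta|_E^2\le2|d|_H^2+2B|d|_E^2 .
$$

Since $B\ge2$, this proves (b).

For (c) and (d), observe that $|\delta|_D^2\le p_{\rm blk}\le2g^\top\delta$. By Cauchy–Schwarz,

$$
p_{\rm blk}\le4\sum_b g_b^\top D^{-1}g_b .
\tag{8}
$$

For $x$ supported in block $b$, (3) gives $g^\top x=\langle y_b,x\rangle_M$. Hence $g_b^\top D^{-1}g_b\le|y_b|_M^2\le b\,p_L$, and summing over $b$ proves (c). If J-CoMM starts at block $b$, its first step is $D^{-1}g_b$, so $p_L\ge g_b^\top D^{-1}g_b$ by (4). Averaging over $b$ and using (8) proves (d). ∎

## 5. Slow Instances for Joint MM

### 5.1 Asymptotic rates at exact fits

A poor ratio in one sweep could be a transient effect, so we also compare asymptotic rates.

Suppose $\mathcal X=\widehat{\mathcal X}(\Theta^\star)$ with $\Theta^\star>\varepsilon$. Let $\mathbf J$ be the Jacobian of $\widehat{\mathcal X}$ at $\Theta^\star$, and let $W=\operatorname{diag}(\mathcal X^{\beta-2})$. Then $H=\mathbf J^\top W\mathbf J$. By Lemma 3.2, one iteration maps the residual $r=\widehat{\mathcal X}-\mathcal X$ to $T_mr+o(\|r\|)$, where

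$$
T_m=I-\mathbf JR_m\mathbf J^\top W,\qquad |r|_W^2-|T_mr|_W^2=p_m(\mathbf J^\top Wr).
\tag{9}
$$

Call the exact fit **regular** if the Jacobian has constant rank near $\Theta^\star$. The nearby exact fits then form a manifold of fixed points. The convergence factor transverse to this manifold is the spectral radius $\lambda_m$ of $T_m$ on $\operatorname{range}\mathbf J$, and $\lambda_m<1$ by (9). Thus $\log\lambda_{\rm blk}/\log\lambda_L$ is the asymptotic number of J-CoMM iterations needed to match one B-CoMM iteration.

The matrices $T_m$ are invariant under diagonal changes of variables, so we may use relative coordinates $x_\alpha=d\Theta_\alpha/\Theta_\alpha$. Let $h_x(i,\rho)$ be the sum of $x_\alpha$ over the $B$ entries occurring in $z_{i\rho}$. At $v=1$, the function $\psi_1-\psi_2$ has first derivative $0$ and second derivative $1/\gamma$. Therefore

$$
(\mathbf Jx)_i=\sum_\rho z_{i\rho}h_x(i,\rho),\qquad
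|x|_M^2=\gamma^{-1}\sum_{i,\rho}\mathcal X_i^{\beta-1}z_{i\rho}\,h_x(i,\rho)^2 .
\tag{10}
$$

Multiplying all blocks by a constant, and rescaling $\mathcal X$ accordingly, leaves $T_m$ unchanged. Any positive instance can thus be lifted above the floor $\varepsilon$.

### 5.2 Optimality of the constants

**Theorem 5.1 (Sharpness).** Fix the CP or Tucker model, $N\ge2$, an update order, $\beta\in[0,2)$, and $L\ge1$. Let $C<B$ if $\beta=1$, and let $C<\max\{B,\ C_B/L\}$ otherwise. There is a regular exact fit at which

$$
\limsup_{\Theta\to\Theta^\star}\frac{\Delta_{\rm blk}(\Theta)}{\Delta_L(\Theta)}>C
\qquad\text{and}\qquad
\frac{\log\lambda_{\rm blk}}{\log\lambda_L}>C,
$$

where the upper limit is over nonstationary points. In particular, the constant $C_B$ in Theorem 4.1(a) is optimal for each $\beta\ne1$, and the constant $B$ in Theorem 4.1(b) is optimal.

*Proof.* We build a background decomposition that can correct every residual direction except one, and add a faint submodel that must correct the remaining direction. For $\beta\ne1$, the weights $\mathcal X^{\beta-1}$ in (10) let the background determine how the blocks of this submodel are coupled. The construction is in Appendix B. ∎

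**Remark 5.2 (Small ranks).** These instances are overparameterized. For CP with $N\ge3$, the one-sweep statement also holds with factors of full column rank.

To see this, take $g\in\operatorname{range}\mathbf J^\top$ with $p_{\rm blk}(g)>Cp_L(g)$, in relative coordinates. Replace every index by $R$ copies, where $R$ is the rank, and copy $g$ accordingly. By (10), the ratio is unchanged. Now perturb the factors slightly to give them full column rank. In bases extending the factor columns, the tangent spaces of distinct components occupy disjoint sets of entries. Hence $\ker\mathbf J$ consists only of column rescalings. The vector $g$ is orthogonal to these, so it still lies in $\operatorname{range}H$ and is a limiting gradient direction.

### 5.3 Two nearly collinear components

Let $N\ge3$. Take vectors $a^{(n)}>\varepsilon$ and nonconstant vectors $f^{(n)}$. Let $\Theta_s$ be the rank-two CP model whose $n$th factor has columns

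$$
a^{(n)}\odot\exp(sf^{(n)})\qquad\text{and}\qquad a^{(n)}\odot\exp(-sf^{(n)}).
$$

**Theorem 5.3 (A factor $N$ at rank two).** Fix $\beta\in[0,2)$ and $L\ge1$. For small $s>0$, the point $\Theta_s$ is a regular exact fit of $\mathcal X=\widehat{\mathcal X}(\Theta_s)$. There is $\kappa_s\asymp s^6$ such that, as $s\to0$,

$$
\lambda_{\rm blk}=1-(N+o(1))\kappa_s,\qquad \lambda_L=1-(1+o(1))\kappa_s .
$$

*Proof.* The slowest direction is asymptotically a transfer of mass between the two components, which every factor can perform. B-CoMM advances along it after each of its $N$ reconstructions. In J-CoMM, the first factor takes the whole step allowed by the frozen surrogate. The spectral estimates are in Appendix C. ∎

On this family, J-CoMM asymptotically needs as many reconstructions as B-CoMM and $NL$ times as many block updates.

## 6. Conclusions and Future Work

With one inner sweep, the local price of freezing is exactly $C_B$ for $\beta\ne1$. For the Kullback–Leibler loss at interior minimizers, it is exactly $B$. Joint and block MM thus make locally comparable progress uniformly in the data, dimensions, and ranks, but not in the tensor order.

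Three questions remain open.

- **Dependence on $L$.** For $\beta\ne1$ and $L>1$, we only place the optimal constant between $\max\{B,C_B/L\}$ and $2B(B+1)$.
- **Spectral radii.** Our upper bounds compare iterations from a common point. We do not prove a matching upper bound on $\log\lambda_{\rm blk}/\log\lambda_L$.
- **Global behavior.** The proofs use $H\succeq0$ and do not cover the passage near strict saddle points.

## Appendix A. Proofs for the quadratic model

### A.1 Proof of Lemma 3.2

By (3),

$$
2g^\top\delta=|\delta|_H^2+\sum_b\big(2|\delta_b|_M^2-|\delta_b|_H^2\big),
$$

which gives the first identity in (4).

The recursion for $\eta^{(\ell)}$ is exact cyclic block maximization of $2g^\top x-|x|_M^2$, started at zero. Each block step increases this function by the squared $M$-norm of the step. Thus $p_L$ is the sum of these $LB$ squared norms, plus $|\eta^{(L)}|_E^2$. This proves the rest of (4). Positive definiteness follows because $D\succ0$ and the maps $g\mapsto\delta$ and $g\mapsto\eta$ are invertible.

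At $(\Theta^\star,\Theta^\star)$, we have $\mathrm{Num}=\mathrm{Den}$ on free entries and $\mathrm{Num}<\mathrm{Den}$ on the others. By continuity of (2), all intermediate points tend to $\Theta^\star$ as $\Theta\to\Theta^\star$, and precisely the nonfree entries are clipped. On the free entries, each update therefore solves $\nabla_bG=0$.

Majorization implies $\nabla_1G(\widetilde\Theta\mid\widetilde\Theta)=\nabla F(\widetilde\Theta)$. The integral mean value formula then shows that the B-CoMM displacement $d$ satisfies

$$
(D+H_<+o(1))\,d=g.
$$

Likewise, the cumulative J-CoMM displacements satisfy

$$
(D+M_<+o(1))\,d^{(\ell)}=g-(M_<^\top+o(1))\,d^{(\ell-1)} .
$$

The steps are therefore $R_mg+o(\|g\|)$. A second-order expansion of $F$ at $\Theta$ finishes the proof. ∎

### A.2 One sweep is stationary for β = 1

For CP, this is the known closed-form EM step [5]. We give an argument for both models, with clipping inactive.

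Put $\nu_{i\rho}=\widetilde{\mathcal P}_i\tilde z_{i\rho}$, so that $G=\sum z_{i\rho}-\sum\nu_{i\rho}\log z_{i\rho}+\text{const}$. Let $z[\alpha]$ and $\nu[\alpha]$ be the sums over the contributions containing entry $\alpha$. Then $\Theta_\alpha\partial_\alpha G=z[\alpha]-\nu[\alpha]$, and a block update enforces $z[\alpha]=\nu[\alpha]$ in its block.

Along a factor column, $z[\cdot]$ is proportional to that column. Once a factor has been updated, its equations therefore hold whenever the totals of $z[\cdot]$ and $\nu[\cdot]$ agree on each of its columns.

For CP, a column total of $z[\cdot]$ is the mass of the corresponding component. It is the same in all modes, so all totals agree after the last update.

For Tucker, a column total is the sum of $z[\cdot]$ over a core slice, so all totals agree after the core update. A later factor update finds its totals already correct and hence preserves its column sums. For a core entry $\alpha$, the value $z[\alpha]$ is $\Theta_\alpha$ times a product of column sums, so the core equations are preserved too.

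In both cases, all partial derivatives vanish after one sweep. By uniqueness of the block minimizers, further sweeps change nothing. ∎

## Appendix B. Proof of Theorem 5.1

### B.1 Parameters with zeros

In the original coordinates, at an exact fit,

$$
D^{-1}=\gamma\operatorname{diag}(\Theta_\alpha/\mathrm{Den}_\alpha),\qquad
M_{\alpha\alpha'}=\gamma^{-1}\sum_i\mathcal X_i^{\beta-1}\partial_\alpha\partial_{\alpha'}\widehat{\mathcal X}_i
$$

for entries $\alpha,\alpha'$ in different blocks. Multiplying (3) by $D^{-1}$ gives unit triangular systems. Consequently, $T_m$ extends continuously to nonnegative parameters with a positive reconstruction, no zero factor column, and no zero core slice.

At such a parameter, zero entries receive zero steps. Hence $T_m$ is computed from (9)–(10) using only the positive entries. We build instances with zeros and remove the zeros at the end.

### B.2 An embedding lemma

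A **test model** is a CP or Tucker parameter on a box $\Omega=\prod_n\Omega_n$, with entries in $\{0,1\}$, no zero column or core slice, and exactly one nonzero contribution at each $i\in\Omega$. Let $\pi_b(i)$ be the entry of block $b$ in that contribution.

Take positive weights $\mu$ on $\Omega$ and a real tensor $\varphi=\varphi_1\otimes\dots\otimes\varphi_N$ whose entries sum to one. For $x$ indexed by the unit entries, define

$$
h_x(i)=\sum_bx_{\pi_b(i)},\qquad
|x|_{M^\circ}^2=\gamma^{-1}\sum_i\mu_ih_x(i)^2,\qquad
g^{\circ\top}x=\sum_i\varphi_ih_x(i).
$$

Form $D^\circ$ and $R_L^\circ$ from $M^\circ$, and set

$$
a_{\rm blk}=g^{\circ\top}(D^\circ)^{-1}g^\circ,\qquad a_L=g^{\circ\top}R_L^\circ g^\circ .
$$

Since $g^\circ\ne0$, both numbers are positive, by (4) with $H=0$.

**Lemma B.1.** Suppose $\mu=\mathcal Y^{\beta-1}$ for a positive tensor $\mathcal Y$ on $\Omega$. Then the two inequalities of Theorem 5.1 hold at some regular exact fit for every $C<a_{\rm blk}/a_L$.

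*Proof. Step 1: the background.* Add two indices to each $\Omega_n$, and extend $\varphi_n$ by the values $1$ and $-1$. Let $U_n$ be the set of positive vectors orthogonal to the extended $\varphi_n$. Every positive vector on $\Omega_n$ extends to an element of $U_n$. The set $U_n$ is open in $\varphi_n^\perp$ and therefore spans it.

Call a positive rank-one tensor *silent* if its $n$th factor lies in $U_n$ for at least two modes $n$. Its tangent space, which is spanned by varying one factor at a time, lies in $\varphi^\perp$.

These tangent spaces together span $\varphi^\perp$. Indeed, $\varphi^\perp$ is spanned by positive rank-one tensors with one factor in the corresponding $U_n$. Replacing another factor by an element of its own set $U_{n'}$ gives a silent tensor whose tangent space contains the original tensor.

Choose finitely many silent tensors whose tangent spaces span $\varphi^\perp$. Scale them so that their sum is strictly below $\mathcal Y$ on $\Omega$. The positive remainder $\mathcal Z$ is a sum of positive rank-one tensors on $\Omega$. To see this, write $\mathcal Z=\mathcal Z'\times_1S_1\cdots\times_NS_N$ with $S_n=I+t\mathbf 1\mathbf 1^\top$; then $\mathcal Z'>0$ for small $t>0$. Extend the factors of these rank-one tensors into the sets $U_n$, which makes them silent.

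Together, these terms form a CP model, or a Tucker model with diagonal core. Its reconstruction is positive and equals $\mathcal Y$ on $\Omega$. Its Jacobian $\mathbf J^\bullet$ in the positive entries has range exactly $\varphi^\perp$.

*Step 2: adding the test model.* Pad the test factors with zeros at the new indices, and multiply one test block by $\tau>0$. Append the test columns to the background factors. For Tucker, combine the cores block diagonally. By (10),

$$
\mathbf J=[\mathbf J^\bullet,\ \tau\mathbf J^\circ],\qquad
M=\operatorname{diag}\big(M^\bullet(\tau),\ \tau M^\circ(\tau)\big).
$$

Here $\mathbf J^\bullet$ and $\mathbf J^\circ$ do not depend on $\tau$, and $\mathbf J^{\circ\top}\varphi=g^\circ$. The matrices $W(\tau)$, $M^\bullet(\tau)$, and $M^\circ(\tau)$ are smooth at $0$, with $M^\circ(0)=M^\circ$. From (3),

$$
T_L=I-\big(\mathbf J^\bullet R_L^\bullet\mathbf J^{\bullet\top}+\tau\,\mathbf J^\circ R_L^\circ\mathbf J^{\circ\top}\big)W,
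$$

$$
T_{\rm blk}=\prod_{b=B}^{1}\Big[I-\big(\mathbf J_b^\bullet(D_b^\bullet)^{-1}\mathbf J_b^{\bullet\top}+\tau\,\mathbf J_b^\circ(D_b^\circ)^{-1}\mathbf J_b^{\circ\top}\big)W\Big].
$$

Both are smooth at $\tau=0$. Let $r(\tau)=W(\tau)^{-1}\varphi$. Since $\mathbf J^{\bullet\top}\varphi=0$, every background term annihilates $r$ on the right and $\varphi^\top$ on the left. Expanding gives

$$
(I-T_m)r=O(\tau),\qquad \varphi^\top(I-T_m)r=\tau a_m+O(\tau^2).
\tag{11}
$$

*Step 3: the two ratios.* By (11),

$$
|r|_W^2-|T_mr|_W^2=2\tau a_m+O(\tau^2).
$$

The matrix $T_m(0)$ fixes $r(0)\notin\varphi^\perp$. It preserves $\varphi^\perp$ and is a strict contraction there, by (9) for the background. Its eigenvalue $1$ is therefore simple and dominant, with left eigenvector $\varphi$. First-order perturbation and (11) give

$$
\lambda_m=1-\frac{\tau a_m}{\varphi^\top r(0)}+O(\tau^2).
$$

Thus the ratio of the decreases at $r$, and the ratio $\log\lambda_{\rm blk}/\log\lambda_L$, both tend to $a_{\rm blk}/a_L$.

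Fix a small $\tau>0$. The Jacobian is onto, because $\mathbf J^{\circ\top}\varphi\ne0$. Replace the zero parameters by sufficiently small positive numbers, and let $\mathcal X$ be the new reconstruction. By Section B.1, both ratios remain above $C$. The Jacobian remains onto, so the fit is regular and $r$ is a limiting residual direction. Rescale above the floor and apply Lemma 3.2. ∎

### B.3 Choice of the test models

**The constant $B$.** Let $\Omega$ be a single point, with every block equal to the scalar $1$ and $\mathcal Y=\mu=\varphi=1$. This is allowed for every $\beta$. Then $M^\circ=\gamma^{-1}\mathbf 1\mathbf 1^\top$ and $g^\circ=\mathbf 1$, so $a_{\rm blk}=\gamma B$ and $a_L=\gamma$.

**The constant $C_B/L$.** Let $\beta\ne1$, so that every positive $\mu$ is allowed. Write $b(n)$ for the position of factor $n$ in the sweep, and $b(0)$ for that of the core. Let $t>0$, and recall that $\sigma_b=\sin b\theta$.

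For CP, take $\Omega_n=\{\pm1\}$, one all-ones component, and

$$
\varphi_n(s_n)=\tfrac12\big(1+t\sigma_{b(n)}s_n\big).
$$

Let $\mu^0$ be the uniform probability on $\{s_1=\dots=s_N\}$.

For Tucker, keep this choice in modes $n\ge3$. For $n=1,2$, take $\Omega_n=\{\pm1\}^2$, the factor $A^{(n)}_{(s_n,k_n),j}=\mathbf 1\{k_n=j\}$ with $j\in\{\pm1\}$, and

$$
\varphi_n(s_n,k_n)=\tfrac14\big(1+t\sigma_{b(n)}s_n+\sqrt{t\sigma_{b(0)}}\;k_n\big).
$$

The core is the all-ones tensor of size $2\times2\times1\times\dots\times1$. Let $\mu^0$ be uniform on the four points with $s_1=\dots=s_N=k_1k_2$.

In either model, define $\chi_b$ on the unit entries of block $b$ as $s_n$ for factor $n$, and as $k_1k_2$ for the core. On the support of $\mu^0$, all the functions $\chi_b\circ\pi_b$ equal one sign function $\chi$. The marginal $\mu_b^0$ of $\mu^0$ under $\pi_b$ is uniform on the unit entries. Since $g_b^\circ$ is the marginal of $\varphi$ under $\pi_b$,

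$$
g_b^\circ/t\longrightarrow\sigma_b\,\mu_b^0\odot\chi_b\qquad(t\to\infty).
$$

The ratio $a_{\rm blk}/a_L$ is invariant under scaling of $g^\circ$, and is continuous wherever $D^\circ\succ0$ and $g^\circ\ne0$. It therefore suffices to evaluate it in the limit $t\to\infty$, $\mu\to\mu^0$.

In that limit, $a_{\rm blk}=\gamma\sum_b\sigma_b^2$. Suppose $h_x=\xi\chi$ on the support of $\mu^0$ before an inner update of block $b$. That update adds $(\gamma\sigma_b-\xi)\chi_b$ to $x$. It leaves $h_x=\gamma\sigma_b\chi$ and increases $g^{\circ\top}x$ by $\sigma_b(\gamma\sigma_b-\xi)$. Summing over $L$ sweeps, starting from $\xi=0$, gives

$$
\frac{a_L}\gamma=L\sum_b\sigma_b(\sigma_b-\sigma_{b-1})-(L-1)\sigma_1\sigma_B\le L(1-\cos\theta)\sum_b\sigma_b^2 .
$$

Hence the limiting ratio is at least $C_B/L$. Lemma B.1 completes the proof of Theorem 5.1. ∎

## Appendix C. Proof of Theorem 5.3

*Step 1: removing the rescalings.* Let $\mathcal A$ be the space of additive functions $i\mapsto\sum_nu^{(n)}(i_n)$, and put $f(i)=\sum_nf^{(n)}(i_n)$. The map $\Lambda:x\mapsto h_x$ is onto $V=\mathcal A\times\mathcal A$, with one function for each component. Write $h=(u+v,\,u-v)$.

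By (10), $M$ induces an inner product $\langle\cdot,\cdot\rangle_s$ on $V$. It is continuous in $s$ and positive definite, including at $s=0$. The form $H$ induces a self-adjoint operator $K_s$ with

$$
\langle h,K_sh\rangle_s=\sum_i\mathcal X_i^\beta\big(u(i)+v(i)\tanh(sf(i))\big)^2 .
$$

*Step 2: the slow direction.* Write $v=v_0+t$, where $t$ is constant and $v_0$ lies in a fixed complement of the constants in $\mathcal A$. Then

$$
u+v\tanh(sf)=(u+tsf)+(sv_0)\frac{\tanh(sf)}s+(s^3t)\frac{\tanh(sf)-sf}{s^3}.
$$

As a linear map of the three parenthesized quantities, the right side converges to

$$
(u',v',t')\mapsto u'+v'f-t'f^3/3 .
$$

This limit is injective. Indeed, suppose its value is zero, and let $\partial_n$ denote a difference between two indices in mode $n$. The operator $\partial_1\partial_2\partial_3$ annihilates $u'+v'f$ and maps $f^3$ to $6\,\partial_1f\,\partial_2f\,\partial_3f$, which can be made nonzero. Hence $t'=0$.

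Next, $\partial_nv'\,\partial_kf+\partial_nf\,\partial_kv'=0$ for all $n\ne k$ and all such differences. It follows that $\partial_nv'=c_n\partial_nf$ for constants satisfying $c_n+c_k=0$ whenever $n\ne k$. Since $N\ge3$, all $c_n$ vanish. Thus $v'=0$, and then $u'=0$.

Consequently, for small $s>0$,

$$
\langle h,K_sh\rangle_s\asymp\|u+tsf\|^2+s^2\|v_0\|^2+s^6t^2 .
\tag{12}
$$

In particular, $\mathbf J$ has the largest possible rank, $\dim V$, so the fit is regular. The smallest eigenvalue $\kappa_s$ of $K_s$ has order $s^6$. Restricting (12) to the hyperplane $t=0$ shows that all other eigenvalues are at least a constant times $s^2$.

A unit eigenvector for $\kappa_s$ has $u\to0$ and $v_0\to0$, again by (12). Therefore $\kappa_sK_s^{-1}$ converges to the $\langle\cdot,\cdot\rangle_0$-orthogonal projector $\Pi$ onto the line spanned by $h^\circ=(1,-1)$.

*Step 3: the slow eigenvalue.* On $V$, the derivative of method $m$ is $I-S_mK_s$, where $S_m=\Lambda R_m\Lambda^*$ and the adjoint uses $\langle\cdot,\cdot\rangle_s$. Its spectral radius is $\lambda_m$. The operator $S_m$ is continuous at $s=0$. Since $\Lambda^*$ is injective, Lemma 3.2 gives $c_0>0$ such that

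$$
2\langle\xi,S_m\xi\rangle_s\ge p_m(\Lambda^*\xi)\ge c_0\|\xi\|^2
\tag{13}
$$

for all $\xi\in V$ and all small $s\ge0$. In particular, $S_m$ is invertible.

Let $x^b$ be supported in factor $b$, with value $1$ on its first column and $-1$ on its second. Then $\Lambda x^b=h^\circ$ for every $b$. At $s=0$, we have $Hx^b=0$ and $Mx^b=\Lambda^*h^\circ$. Apply (3) with $g=\Lambda^*h^\circ$. B-CoMM takes the step $x^b$ in every block. J-CoMM takes $x^1$, and all its later steps vanish. Thus, at $s=0$,

$$
S_{\rm blk}h^\circ=Nh^\circ,\qquad S_Lh^\circ=h^\circ .
$$

Now $\kappa_s(S_mK_s)^{-1}$ converges to $\Pi S_m^{-1}$, evaluated at $s=0$. This operator has rank one. Its nonzero eigenvalue is $1/N$ for B-CoMM and $1$ for J-CoMM. Hence $S_mK_s$ has one simple real eigenvalue asymptotic to $N\kappa_s$ or $\kappa_s$, respectively. Every other eigenvalue $\zeta$ satisfies $|\zeta|/\kappa_s\to\infty$.

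*Step 4: the other eigenvalues.* Let $S_mK_sh=\zeta h$, with $h\ne0$ possibly complex, and put $\xi=K_sh$. Applying (13) to the real and imaginary parts of $\xi$ gives

$$
(1-|1-\zeta|^2)\langle h,K_sh\rangle_s
=p_m(\Lambda^*\operatorname{Re}\xi)+p_m(\Lambda^*\operatorname{Im}\xi)\ge c_0\|\xi\|^2 .
$$

Also, $|\zeta|\langle h,K_sh\rangle_s=|\langle\xi,S_m\xi\rangle_s|\le c_1\|\xi\|^2$ for a constant $c_1$ independent of small $s$. Therefore $1-|1-\zeta|^2\ge(c_0/c_1)|\zeta|$.

For all eigenvalues other than the one isolated in Step 3, this gives $(1-|1-\zeta|)/\kappa_s\to\infty$. The isolated eigenvalue therefore determines the spectral radius, which proves the theorem. ∎
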